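# Sharp Wasserstein Rates for Structure-Preserving Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup produces synthetic records as random linear combinations of observed ones. Lee, Im and Kim (2025) showed that weights reaching outside $[0,1]$ can preserve covariances, and proposed the expanded beta (EpBeta) family for this purpose. We determine how close such methods can bring the whole synthetic distribution to the population. For $n$ records in dimension $d\ge3$, we give a formula for the expected 1-Wasserstein error that is correct up to constants for all weight distributions on $[-1,2]$ at once. Weights in $[0,1]$ never improve on the resampling rate $n^{-1/d}$. A variance-preserving weight with only two values attains $n^{-2/(d+2)}$, which nearly squares the effective sample size in high dimension. For $d\ge5$, every EpBeta weight in this range falls polynomially short, and we find the exact exponent. Finally, for some smooth populations, no data-independent mixup beats $n^{-2/(d+2)}$, even with any number of parents and separate weights for each column.

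## 1 INTRODUCTION

Mixup (Zhang et al., 2018) draws two records and returns $WX_I+(1-W)X_J$ for a random weight $W$. It requires no trained model, which makes it attractive for data synthesis. With the usual weights in $[0,1]$, however, it shrinks the data. Lee et al. (2025) showed that covariances are preserved exactly when $\mathbb E[W^2]=\mathbb E[W]$. They bounded the distortion of class-conditional moments by a function $u(W)$, and constructed variance-preserving EpBeta weights with $u(W)\le\delta$ for a chosen tolerance $\delta$.

These criteria do not show what is gained by mixing, because plain resampling, $W\equiv1$, meets all of them perfectly. They also cannot select $\delta$, or rank two variance-preserving weights with the same $u(W)$. Lee et al. name richer weight distributions and non-uniform selection of records as directions for improvement. We ask how much improvement is possible.

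Our criterion is the expected 1-Wasserstein distance $R_n$ between the synthetic distribution and the population. A fresh sample of size $N$ has error of order $N^{-1/d}$, so we call $R_n^{-d}$ the *effective sample size*. Our contributions are the following.

- We determine $R_n$ up to constants for every weight distribution on $[-1,2]$. It is the sum of the two quantities of Lee et al. and a third one that measures copying (Theorem 1).
- We minimize $R_n$ over interpolating weights, over EpBeta weights, and over all weights (Table 1). A two-point weight is optimal.
- We prove that more parents, column-wise weights and unbounded weights do not improve the worst-case rate (Theorem 5).
- We bound the gain from data-dependent selection of pairs. For $d\ge7$, every balanced interpolating rule is polynomially worse than the two-point weight with random pairs (Theorem 6).

**Table 1.** Optimal orders for $d\ge5$. Each row has matching upper and lower bounds.

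| Weights | Error $R_n$ | Effective sample size |
|---|---|---|
| Any distribution on $[0,1]$ | $n^{-1/d}$ | $n$ |
| EpBeta, fixed support | $n^{-4/(3d)}$ | $n^{4/3}$ |
| EpBeta, all parameters tuned | $n^{-(3d-4)/(2d(d-1))}$ | $n^{(3d-4)/(2d-2)}$ |
| Any distribution on $[-1,2]$ | $n^{-2/(d+2)}$ | $n^{2d/(d+2)}$ |

## 2 RELATED WORK

### 2.1 Synthesis by Mixing

The closest work is Lee et al. (2025), whose guarantees concern first and second moments. Extrapolating weights appeared earlier in genetic algorithms (Eshelman and Schaffer, 1993), and variance correction is standard for the smoothed bootstrap (Silverman, 1986).

For SMOTE, which interpolates between neighbors, Sakho et al. (2026) prove convergence in distribution and show that the default rule asymptotically copies the data. Kamalov et al. (2026) give further convergence results, and Ahmad et al. (2025) bound classification risk. Stocksieker et al. (2023) write interpolation methods as kernel estimators, a view that we share. We know of no earlier sharp rate for $R_n$ under mixup, or lower bound over all weight distributions.

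### 2.2 Estimation in Wasserstein Distance

The empirical measure has error of order $n^{-1/d}$ (Dudley, 1969). For densities of smoothness $s$, the minimax rate is $n^{-(1+s)/(d+2s)}$ (Niles-Weed and Berthet, 2022), and kernel estimators attain it on the torus (Divol, 2021). The rate $n^{-2/(d+2)}$ is therefore familiar as the case $s=1$. Our question is which mixups attain it, and whether any can go further on smoother populations. Minimax bounds answer neither part.

Comparing transport distances with a negative Sobolev norm is a known technique (Peyre, 2018), as is using fourth moments to reverse the comparison (Ambrosio et al., 2019). We combine these with a weak-type inequality, which avoids logarithmic losses for weights spread over many scales.

## 3 ERROR OF SYNTHETIC DATA GENERATED BY MIXUP

### 3.1 Setting

Let $X,X',X_1,\dots,X_n$ be independent with distribution $P$ on $\mathbb R^d$, where $d\ge3$. Write $B_r$ for the closed ball of radius $r$ about the origin. Except in Theorem 5, we assume the following.

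**Assumption 1.** $P$ has a density $p\le M$ supported in $B_1$, and the distributional gradient of $p$ is a measure of total variation at most $M$.

After rescaling, this covers Lipschitz densities on a cube and uniform distributions on convex bodies.

Let $(I,J)$ be a uniform pair of distinct indices and let $W\in[-1,2]$, with the pair, the weight and the data independent. The *synthetic distribution* $Q_n$ is the conditional law, given the data, of
$$\tilde X=WX_I+(1-W)X_J. \tag{1}$$
For a signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the supremum of $\int f\,d\mu$ over 1-Lipschitz $f$. Then $\|Q_n-P\|$ is the 1-Wasserstein distance, and we set
$$R_n=R_n(W)=\mathbb E\|Q_n-P\|.$$
Allowing $I=J$ changes this by $O(1/n)$.

The law of $W$ may depend on $n$ and on $P$. The positive constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, do not depend on $n$ or on the weights. All results hold for $n\ge n_0$, with $n_0$ also independent of the weights.

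If only $m$ synthetic records are drawn, their empirical measure has expected error $\asymp R_n+m^{-1/d}$. The upper bound is the triangle inequality. The lower bound follows from Jensen's inequality and the fact that $m$ balls of radius $cm^{-1/d}$ carry at most half of $P$. Thus further synthetic records help until $m$ reaches the effective sample size.

### 3.2 A Formula for the Error

Put
$$\lambda=\min(W,1-W)\in[-1,\tfrac12],\qquad \rho=n^{-1/d}.$$
Since $(I,J)$ is exchangeable, $Q_n$ is also the law of $(1-\lambda)X_I+\lambda X_J$. A positive $\lambda$ interpolates and a negative one extrapolates. The quantities of Lee et al., with their optimal cut point $0.5$, are
$$u(W)=\mathbb E[\lambda],\qquad \mathbb E[W]-\mathbb E[W^2]=\mathbb E[\lambda]-\mathbb E[\lambda^2]. \tag{2}$$

**Definition 1 (Copying Function).** With $\lambda'$ an independent copy of $\lambda$, define $\gamma_n(W)>0$ by
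$$\gamma_n(W)^2=\frac1n\,\mathbb E\big[\max(|\lambda|,|\lambda'|,\rho)^{2-d}\big]=\frac{d-2}{n}\int_\rho^\infty \Pr\{|\lambda|\le s\}^2\,s^{1-d}\,ds. \tag{3}$$

Mixup spreads each record into a cloud. Up to constants, $n\gamma_n^2$ is the electrostatic energy of that cloud, resolved down to the spacing $\rho$ of the data. It is large when synthetic records stay close to a parent.

**Theorem 1 (Error Formula).** Uniformly over all distributions of $W$ on $[-1,2]$,
$$R_n(W)\asymp\big|\mathbb E[W^2]-\mathbb E[W]\big|+|u(W)|+\gamma_n(W).$$
The constant in the upper bound depends only on $d$ and $M$.

Proofs are collected in Appendix A. The first two terms are the bias. Although $u(W)$ was introduced for categorical variables, it thus also governs the continuous ones. The third term is the sampling noise that mixing fails to remove.

## 4 RATE-OPTIMAL MIXUP DISTRIBUTION

### 4.1 Interpolating Mixup

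When $W\in[0,1]$, we have $u(W)=\mathbb E|\lambda|$. The bias is then as large as the distance by which records move, and this cancels the benefit of moving them.

**Corollary 2 (Interpolation).** Every $W\in[0,1]$ has $R_n(W)\gtrsim n^{-1/d}$. Resampling attains this order.

### 4.2 Two-Point Mixup

Under variance preservation, (2) gives $u(W)=\mathbb E[\lambda^2]$. Records can now move by $\sqrt\delta$ at a bias of only $\delta$. The best use of this allowance is to keep $|\lambda|$ constant.

**Definition 2 (Two-Point Weight).** For $\delta\in(0,1/4]$, let $W_\delta=1-\sqrt\delta$ with probability $(1+\sqrt\delta)/2$, and $W_\delta=1+\sqrt\delta$ otherwise.

This weight has $\mathbb E[W_\delta^2]=\mathbb E[W_\delta]$ and $u(W_\delta)=\delta$. The covariance and conditional-moment guarantees of Lee et al. therefore apply to it.

**Theorem 3 (Optimal Weight).**

1. $R_n(W_\delta)\asymp\delta+n^{-1/2}\max(\sqrt\delta,\rho)^{1-d/2}$.
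2. Every variance-preserving $W\in[-1,2]$ with $u(W)=\delta$ has $R_n(W)\gtrsim R_n(W_\delta)$.
3. Every $W\in[-1,2]$ has $R_n(W)\gtrsim n^{-2/(d+2)}$. The weight $W_\delta$ with $\delta=n^{-2/(d+2)}$ attains this order.

The lower bound holds for each fixed $P$, however smooth. The upper bound is also minimax optimal under Assumption 1, for large $M$, among all estimators. Indeed, Niles-Weed and Berthet (2022, Theorem 3) prove the lower bound $n^{-2/(d+2)}$ over Besov balls $\mathcal B^1_{q,1}$ of densities on a cube. For $q>d$, these densities satisfy Assumption 1 with a common $M$ after rescaling.

### 4.3 Expanded Beta Mixup

The $\operatorname{EpBeta}(\alpha,\beta;\epsilon_0,\epsilon_1)$ distribution has density
$$q(w)\propto(w+\epsilon_0)^{\alpha-1}(1+\epsilon_1-w)^{\beta-1},\qquad -\epsilon_0<w<1+\epsilon_1.$$
To have small bias, it must place mass on both sides of $1$ or on both sides of $0$. It then cannot avoid the immediate neighborhood of that point, and the resulting near-copies determine its rate.

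**Theorem 4 (Exact Rates of EpBeta).** Let $d\ge5$ and $W\sim\operatorname{EpBeta}(\alpha,\beta;\epsilon_0,\epsilon_1)$.

1. For fixed $\epsilon_0,\epsilon_1\in(0,1]$, on which the constants and $n_0$ may depend,
$$\inf_{\alpha,\beta>0}R_n(W)\asymp n^{-4/(3d)}.$$
2. With all four parameters free,
$$\inf_{\alpha,\beta>0,\ \epsilon_0,\epsilon_1\in[0,1]}R_n(W)\asymp n^{-\frac{3d-4}{2d(d-1)}}.$$

Both orders are attained by variance-preserving parameters.

Both rates are polynomially worse than $n^{-2/(d+2)}$ for every $d\ge5$.

**Guideline for Selecting Parameters.** The rate-optimal choice is $W_\delta$ with $\delta\asymp n^{-2/(d+2)}$. If EpBeta is used with a fixed support and $d\ge5$, the tolerance should be $\delta\asymp n^{-4/(3d)}$. A weight with $u(W)$ fixed at a positive value has an error that does not tend to zero.

## 5 LIMITS OF MORE GENERAL MIXUP

### 5.1 General Weights and Many Parents

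Let $A\in\mathbb R^{d\times n}$ be a random matrix, independent of the data, whose rows sum to one. Writing coordinates as superscripts, let
$$\tilde X^k=\sum_{i=1}^nA_{ki}X_i^k,\qquad k=1,\dots,d, \tag{4}$$
and define $Q_n$ and $R_n$ as before. The entries of $A$ may have any sign and size. This includes the general-weight scheme of Lee et al., CutMix (Yun et al., 2019), and mixing of up to $n$ parents.

**Theorem 5 (General Weights).** Let $P$ have a bounded, compactly supported density that is constant and positive on some cube. Suppose that its coordinates have nonzero skewness, negative excess kurtosis and nonzero pairwise correlations. Then every scheme (4) has $R_n\gtrsim n^{-2/(d+2)}$.

**Example 1.** Let $S\sim\operatorname{Bernoulli}(1/3)$. Let $Z^1,\dots,Z^d$ be independent of each other and of $S$, with a smooth, even, compactly supported density that is constant and positive near $0$. For small $t>0$, the vector with coordinates $S+tZ^k$ has a $C^\infty$ density and satisfies the hypotheses.

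Some condition on $P$ is necessary. If the columns are independent, taking each column from its own random parent gives error $O(n^{-1/2})$.

### 5.2 Data-Dependent Selection

Return to (1), but let the joint law of $(I,J,W)$ depend arbitrarily on the data. Call the rule *balanced* if
$$\mathbb E\big[W\,\mathbf I\{I=i\}+(1-W)\,\mathbf I\{J=i\}\,\big|\,X_1,\dots,X_n\big]=1/n\quad\text{for all }i.$$
This says that the rule would preserve the sample mean of any additional column. It holds, for example, when $I$ and $J$ are each uniform and $W$ is independent of them.

**Theorem 6 (Selection).**

1. Every rule, with arbitrary real weights, has $R_n\gtrsim n^{-2/(d-1)}$.
2. Every balanced rule with $W\in[0,1]$ has $R_n\gtrsim n^{-\frac{3d-1}{d(2d-1)}}$.

By the first part, selection can raise the exponent at most from $2/(d+2)$ to $2/(d-1)$. By the second, balanced interpolation has effective sample size $O(n^{(3d-1)/(2d-1)})$. This is about $n^{3/2}$ in high dimension, and polynomially smaller than $n^{2d/(d+2)}$ for $d\ge7$.

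## 6 CONCLUSION

Extrapolation changes the rate at which mixup approaches the population. With two-point weights, $n$ records yield synthetic data as accurate in Wasserstein distance as $n^{2d/(d+2)}$ fresh ones. EpBeta obtains only part of this gain when $d\ge5$, and no data-independent mixup obtains more in the worst case.

These results are asymptotic in $n$ for fixed $d$ and concern the continuous columns. We have not tested them numerically. We also do not prove that the bounds in Theorem 6 are attained, so the exact rates under data-dependent selection remain open.

## A PROOFS

Write $\gamma=\gamma_n(W)$, $\Phi(s)=\Pr\{|\lambda|\le s\}$ and
$$b=|\mathbb E\lambda|+\mathbb E\lambda^2.$$
By (2), the first two terms in Theorem 1 sum to between $b/2$ and $2b$. Jensen's inequality in (3) gives
$$\gamma^2\ge n^{-1}(2\mathbb E|\lambda|+\rho)^{2-d}. \tag{5}$$
Restricting the expectation in (3) to $|\lambda|,|\lambda'|\le s$ gives
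$$\gamma^2\ge n^{-1}\Phi(s)^2s^{2-d}\quad(s\ge\rho),\qquad\text{so}\quad\gamma\ge\rho\,\Phi(\rho)\quad\text{and}\quad\gamma\ge n^{-1/2}. \tag{6}$$
If $b\le n^{-2/(d+2)}$, then $2\mathbb E|\lambda|+\rho\le3n^{-1/(d+2)}$ and (5) applies. Hence in all cases
$$b+\gamma\gtrsim n^{-2/(d+2)}. \tag{7}$$

### A.1 Proofs for Sec. 3

Let $\Pi_{x,y}$ be the law of $(1-\lambda)x+\lambda y$. Put $N_x=\mathbb E\,\Pi_{x,X}$, $F_y=\mathbb E\,\Pi_{X,y}$ and $\bar Q=\mathbb E\,\Pi_{X,X'}=\mathbb EQ_n$. For $x,y\in B_1$, all these measures are supported in $B_3$. The Hoeffding decomposition is
$$Q_n-P=(\bar Q-P)+L+D, \tag{8}$$
where
$$L=\frac1n\sum_i(N_{X_i}+F_{X_i}-2\bar Q),\qquad D=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},$$
and $H_{ij}=\Pi_{X_i,X_j}-N_{X_i}-F_{X_j}+\bar Q$.

**Lemma A.1 (Bias).** $\|\bar Q-P\|\asymp b$.

*Proof.* For the upper bound it suffices to test against smooth 1-Lipschitz $f$. Let $g(t)=\mathbb Ef((1-t)X+tX')$ for $t\in[-1,1/2]$. Then $|g'(0)|\le2$. Fix $x'\in B_1$ and consider the vector field
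$$v(x)=(x'-x)\,\big\langle\nabla f((1-t)x+tx'),\,x'-x\big\rangle.$$
It satisfies $|v|\le4$ on $B_1$ and
$$\operatorname{div}v=(1-t)\,\nabla^2f[x'-x,x'-x]-(d+1)\langle\nabla f,x'-x\rangle.$$
By Assumption 1, $|\int p\operatorname{div}v|\le4M$. Averaging over $x'$ gives $|g''(t)|\le8M+4(d+1)$. Taylor's formula yields $|\mathbb Eg(\lambda)-g(0)|\lesssim b$.

For the lower bound, let $Y$ and $\tilde Y$ be the centered first coordinates of $X$ and $\tilde X$. Put $\sigma^2=\mathbb EY^2$, $\mu_4=\mathbb EY^4$ and $T=\lambda(1-\lambda)$. Expanding gives
$$\mathbb E\tilde Y^2-\sigma^2=-2\sigma^2\,\mathbb ET,\qquad \mathbb E\tilde Y^4-\mu_4=-4\mu_4\,\mathbb ET+(2\mu_4+6\sigma^4)\,\mathbb ET^2.$$
Polynomials are Lipschitz on $B_3$, so $|\mathbb ET|+\mathbb ET^2\lesssim\|\bar Q-P\|$. Finally, $\lambda^2\le4T^2$ and $\lambda=T+\lambda^2$. ∎

Let $G(z)=c_d|z|^{2-d}$ be the fundamental solution of $-\Delta$, and call $\mathcal E\mu=\nabla G*\mu$ the *field* of $\mu$. Fix a smooth probability density $\phi$ supported in $B_1$, and let $\phi_s=s^{-d}\phi(\cdot/s)$.

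**Lemma A.2 (Fields).** Let $\mu$ be a finite signed measure on $B_4$ of total mass zero.

1. If $\mu$ has a bounded density, then $\|\mu\|\lesssim\|\mathcal E\mu\|_{L^2}$.
2. For all $s,t>0$, $\operatorname{vol}\{|\mathcal E(\mu*\phi_s)|>t\}\lesssim\|\mu\|/t$.

*Proof.* (1) Let $f$ be 1-Lipschitz with $f(0)=0$, and let $\chi$ be a fixed smooth cutoff equal to one on $B_4$. Then $\int f\,d\mu=\int\langle\nabla(\chi f),\mathcal E\mu\rangle$ and $\|\nabla(\chi f)\|_{L^2}\lesssim1$.

(2) Superposing the oriented segments of an optimal transport plan between $\mu_+$ and $\mu_-$ gives a compactly supported vector measure $V$ with $\operatorname{div}V=\mu$ and total variation at most $\|\mu\|$. The field $\mathcal E(\mu*\phi_s)$ is obtained from $V*\phi_s$ by the Fourier multiplier $-\xi\xi^\top/|\xi|^2$. Multipliers that are smooth off the origin and homogeneous of degree zero are of weak type $(1,1)$ (Stein, 1970, Chapters II–III). Since $\|V*\phi_s\|_{L^1}\le\|\mu\|$, the claim follows. ∎

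**Lemma A.3 (Quadratic Term).** $\mathbb E\|D\|\lesssim n^{-2/d}$.

*Proof.* Let $s=n^{-2/d}$. Each $H_{ij}$ has mass zero and total variation at most 4. Hence $\|D-D*\phi_s\|\le4s$ and
$$\|\mathcal E(H_{ij}*\phi_s)\|_{L^2}\le4\|\mathcal E\phi_s\|_{L^2}\lesssim s^{1-d/2}.$$
Each $H_{ij}$ has conditional mean zero given either $X_i$ or $X_j$, so fields belonging to different unordered pairs are uncorrelated. Thus $\mathbb E\|\mathcal E(D*\phi_s)\|_{L^2}^2\lesssim n^{-2}s^{2-d}=s^2$. Apply Lemma A.2(1). ∎

**Lemma A.4 (Linear Term).** $c\gamma-Cn^{-1/2}\le\mathbb E\|L\|\le C\gamma$.

*Proof.* Let $U\sim\phi$ be independent of everything else. Let $\theta$ be either the constant $1$ or $\mathbf I\{|\lambda|\le\rho\}$. Define $N_x^\theta$, $F_x^\theta$, $\bar Q^\theta$ and $L^\theta$ by adding $\theta\rho U$ to the random vector that defines $\Pi_{x,y}$. Then $\mathcal EL^\theta=n^{-1}\sum_i\xi_i$, where
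$$\xi_i=\mathcal E(N^\theta_{X_i}+F^\theta_{X_i}-2\bar Q^\theta)$$
are independent, identically distributed and centered. We claim that, for both choices of $\theta$ and all $z$,
$$|\xi_i(z)|\lesssim n\gamma,\qquad \mathbb E|\xi_i(z)|^2\lesssim n\gamma^2,\qquad \int|\xi_i|^2\lesssim n\gamma^2,\qquad \int_{B_5}|\xi_i|^2\ge cn\gamma^2-C. \tag{9}$$

The measures $F_x^\theta$ and $\bar Q^\theta$ are supported in $B_4$ and have densities at most $2^dM$. Their fields are therefore $O((1+|z|)^{1-d})$, which is bounded and square integrable. Since $n\gamma^2\ge1$, it suffices to prove (9) for $\mathcal EN^\theta_{X_i}$.

Put $r=\max(|\lambda|,\rho)$ and $r'=\max(|\lambda'|,\rho)$. Given $\lambda$, the vector $\lambda X+\theta\rho U$ lies in $B_{2r}$ and has density $O(r^{-d})$. Consequently
$$|\mathcal EN_x^\theta(z)|\lesssim\mathbb E_\lambda\big(r+|z-(1-\lambda)x|\big)^{1-d}. \tag{10}$$
By (6), the right side is at most
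$$\mathbb Er^{1-d}=(d-1)\int_\rho^\infty\Phi(s)s^{-d}\,ds\lesssim\sqrt n\,\gamma\,\rho^{-d/2}=n\gamma.$$
This is the first bound in (9). Next, for any $y,y'$, the Hardy–Littlewood rearrangement inequality gives
$$\int(r+|x-y|)^{1-d}(r'+|x-y'|)^{1-d}\,dx\le\int(\max(r,r')+|x|)^{1-d}|x|^{1-d}\,dx\lesssim\max(r,r')^{2-d}.$$
Write the square of (10) as an expectation over $\lambda,\lambda'$. Integrating it in $x$, with $p\le M$ and $1-\lambda\ge1/2$, gives the second bound. Integrating it in $z$ gives the third.

For the fourth, a point drawn from $N_x^\theta$ lies within $3r$ of $x$. Hence
$$\int|\mathcal EN^\theta_x|^2=\iint G(y-y')\,dN_x^\theta(y)\,dN_x^\theta(y')\ge c_d\,\mathbb E(3r+3r')^{2-d}\gtrsim n\gamma^2.$$
Outside $B_5$ the field is $O(|z|^{1-d})$, so that region contributes $O(1)$. This proves (9).

For the upper bound, take $\theta=\mathbf I\{|\lambda|\le\rho\}$. Then $\|L-L^\theta\|\le4\rho\Phi(\rho)\le4\gamma$ by (6). Lemma A.2(1) and the third bound in (9) give $\mathbb E\|L^\theta\|\lesssim\gamma$.

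For the lower bound, take $\theta=1$, so that $L^\theta=L*\phi_\rho$. We may assume that $n\gamma^2$ exceeds a large constant, since otherwise the claim is trivial. Let $Z=|\mathcal EL^\theta(z)|$, with $z$ uniform on $B_5$ and independent of the data. By (9), $\mathbb EZ^2\gtrsim\gamma^2$ and
$$\mathbb EZ^4\le\sup_z\Big\{3n^{-2}\big(\mathbb E|\xi_1(z)|^2\big)^2+n^{-3}\,\mathbb E|\xi_1(z)|^4\Big\}\lesssim\gamma^4.$$
The Paley–Zygmund inequality gives $\Pr\{Z>c\gamma\}\ge c$. By Lemma A.2(2), this probability is $\lesssim\mathbb E\|L\|/\gamma$. ∎

**Proof of Theorem 1.** By (8) and the lemmas, $R_n\lesssim b+\gamma+n^{-2/d}$, and (7) absorbs the last term. Only $d$ and $M$ entered these upper bounds.

Conversely, Jensen's inequality gives $R_n\ge\|\bar Q-P\|\gtrsim b$. By (8), $\mathbb E\|L\|\le2R_n+\mathbb E\|D\|$. Therefore
$$b+\gamma\lesssim R_n+n^{-1/2}+n^{-2/d}.$$
For $d\ge3$, the last two terms are $o(n^{-2/(d+2)})$. By (7), they can be absorbed into the left side, uniformly in $W$. ∎

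### A.2 Proofs for Sec. 4

**Proof of Corollary 2.** Here $\lambda\ge0$, so $b\ge\mathbb E|\lambda|$. Either this is at least $\rho$, or (5) gives $\gamma\gtrsim\rho$. For $W\equiv1$ we have $b=0$ and $\gamma=\rho$. ∎

**Proof of Theorem 3.** For $W_\delta$ we have $|\lambda|=\sqrt\delta$ and $b=2\delta$, which gives part 1. In part 2, (2) gives $\mathbb E\lambda^2=\delta$, so $b=2\delta$ and $\mathbb E|\lambda|\le\sqrt\delta$. Now apply (5). Part 3 follows from (7) and part 1. ∎

**Proof of Theorem 4.** Let $\mu=\mathbb EW$ and $v=\operatorname{Var}W$, and put
$$a=\tfrac12\mathbb E|W-\mu|,\qquad \tau(w)=\frac{(w+\epsilon_0)(1+\epsilon_1-w)}{\alpha+\beta}.$$
Differentiation gives the classical identity $(\tau q)'=(\mu-w)q$ (see Diaconis and Zabell, 1991). Since $\tau q$ vanishes at both endpoints, $\tau(w)q(w)=\mathbb E[(W-\mu)\mathbf I\{W>w\}]$. Hence, on the support,
$$a-|w-\mu|\le\tau(w)q(w)\le a. \tag{11}$$
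The beta variance formula and $a=\mathbb E(W-\mu)_+=\mathbb E(\mu-W)_+$ give
$$\tau(\mu)=\frac{\alpha+\beta+1}{\alpha+\beta}\,v,\qquad a\le\min(\mu+\epsilon_0,\ 1+\epsilon_1-\mu). \tag{12}$$

*Lower bounds.* Put $\eta=b+\gamma$ and $\nu=\mathbb E|\lambda|$. Both claimed rates are at most $\rho$, so we may assume $\eta\le c_0\rho$ for a small constant $c_0$. By (5), $2\nu+\rho\ge\rho(\rho/\eta)^{2/(d-2)}$. Thus
$$\nu\gtrsim\rho\,(\rho/\eta)^{2/(d-2)},\qquad \nu\ge C_0\rho\ge C_0b, \tag{13}$$
where $C_0$ can be made as large as needed by decreasing $c_0$. Markov's inequality gives $\Pr\{1/4\le W\le3/4\}\le16b$.

Suppose that $\alpha,\beta\le1$. The formula for $q$ gives $w(1-w)q(w)\le16q(w')$ for all $w,w'\in(0,1)$. Averaging over $w'\in[1/4,3/4]$ gives $w(1-w)q(w)\lesssim b$. Hence $\mathbb E\lambda_+\lesssim b$ and $\nu=2\mathbb E\lambda_+-\mathbb E\lambda\lesssim b$, contradicting (13).

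So $\max(\alpha,\beta)>1$, and $q$ is unimodal. Replacing $W$ by $1-W$ if necessary, assume that $q$ is nondecreasing on $(-\infty,1/2]$. Since $W\ge-1$,
$$\Pr\{W<1/2\}\le6\Pr\{1/4\le W\le1/2\}\lesssim b.$$
Outside this event, $1-W=\lambda$. It follows that $|\mu-1|\lesssim b$ and $v\lesssim b$. Also $\mathbb E|W-1|\ge\nu$. By (13), we obtain $a\ge\nu/4$ and $|\mu-1|+\rho\le a/2$.

For $|w-\mu|\le a/2$, (12) gives $\tau(w)\le\frac94\tau(\mu)\le\frac92v$, and (11) then gives $q(w)\ge a/(9v)$. This range of $w$ contains $[1-\rho,1+\rho]$. By (6),
$$\eta\ge\rho\,\Phi(\rho)\gtrsim\rho^2a/v. \tag{14}$$
Using $v\lesssim\eta$, $a\ge\nu/4$ and (13), we get $(\eta/\rho)^2\gtrsim\rho(\rho/\eta)^{2/(d-2)}$. This rearranges to $\eta\gtrsim\rho^{(3d-4)/(2d-2)}$, the lower bound in part 2.

Now fix $\epsilon_0,\epsilon_1>0$. Then $\mu=1+O(\rho)$ is bounded away from both endpoints, so $\max\tau\lesssim\tau(\mu)\le2v$. Integration by parts gives
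$$\mathbb E(W-\mu)^4=3\,\mathbb E[\tau(W)(W-\mu)^2]\lesssim v^2.$$
Hölder's inequality yields $a\gtrsim\sqrt v$. Thus (14) gives $\eta\gtrsim\rho^2/\sqrt\eta$, that is, $\eta\gtrsim\rho^{4/3}$.

*Upper bounds.* We choose parameters with $\mu=1-\delta$ and $v=\delta(1-\delta)$. Then $\mathbb EW^2=\mathbb EW$ and $b=2\mathbb E\lambda^2\le2\mathbb E(1-W)^2=2\delta$.

For fixed $\epsilon_0,\epsilon_1>0$, such $\alpha,\beta$ exist and both tend to infinity as $\delta\to0$. The density is then log-concave, so $q\lesssim v^{-1/2}$ and $\Phi(s)\lesssim s/\sqrt\delta$. Since $d\ge5$, (3) gives $\gamma\lesssim\rho^2/\sqrt\delta$. Taking $\delta=\rho^{4/3}$ proves part 1.

For part 2, take
$$\delta=\rho^{\frac{3d-4}{2d-2}},\quad\epsilon_0=0,\quad\epsilon_1=\epsilon=\rho^{\frac{d-2}{d-1}},\quad\alpha=\frac{\epsilon(1-\delta)}{\delta(1+\epsilon)},\quad\beta=\frac{\epsilon(\epsilon+\delta)}{\delta(1+\epsilon)}.$$
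These give $\alpha+\beta=\epsilon/\delta$ and the required mean and variance. Since $\delta/\epsilon\to0$ and $\epsilon^2/\delta\to0$, we have $\alpha>1>\beta$ for large $n$, so $q$ is increasing on its support.

On $[1/2,1+\epsilon/2]$ we have $\tau\ge\delta/4$, while $a\le2\epsilon$ by (12). By (11) and monotonicity, $q\le8\epsilon/\delta$ on $(-\infty,1+\epsilon/2]$. Hence $\Phi(s)\lesssim s\epsilon/\delta$ for $s\le\epsilon/2$. Splitting the integral in (3) at $\epsilon/2$ gives
$$\gamma^2\lesssim(\epsilon/\delta)^2\rho^4+n^{-1}\epsilon^{2-d}=2\delta^2.$$
Theorem 1 completes the proof. ∎

### A.3 Proofs for Sec. 5

**Proof of Theorem 5.** Scheme (4) commutes with translations and with rescaling of coordinates. We may therefore assume that each coordinate has mean zero and variance one. Let $P$ be supported in $[-B,B]^d$, and assume $R_n\le1$. We first show that a small error forces $A$ to nearly select one record. We then show that such an $A$ retains the sampling noise.

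*Step 1: each row is close to a signed basis vector.* We use a kurtosis argument familiar from blind deconvolution (Shalvi and Weinstein, 1990). Fix a coordinate $Y$ of $X$, with independent copies $Y_i$ and fourth moment $\mu_4\in[1,3)$. For $w\in\mathbb R^n$, put
$$S=\sum_iw_iY_i,\qquad s=|w|^2,\qquad t=s-\max_iw_i^2.$$
The distance $\Delta(w)$ from $w$ to the nearest vector $\pm\mathbf e_i$ satisfies
$$\Delta(w)^2=t+(\sqrt{s-t}-1)^2\le t+(s-t-1)^2.$$
Let $\varphi(y)=(y^2-\mu_4)^2$. From $\mathbb ES^4=3s^2-(3-\mu_4)\sum_iw_i^4$, we obtain
$$g(w):=\mathbb E\varphi(S)-\mathbb E\varphi(Y)=(3-\mu_4)\Big(s^2-\sum_iw_i^4\Big)+\mu_4(s-1)^2\gtrsim st+(s-1)^2.$$
Treating $|s-1|\ge1/2$ and $|s-1|<1/2$ separately gives $g(w)\gtrsim\min(1,\Delta(w)^2)$.

We claim that, for a large constant $H$, the Lipschitz function $\varphi_H=\min(\varphi,H)$ satisfies
$$\mathbb E\varphi_H(S)-\mathbb E\varphi_H(Y)\gtrsim\min(1,\Delta(w)^2). \tag{15}$$
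By Paley–Zygmund, $\Pr\{S^2\ge s/2\}\ge1/12$. So there is a constant $s_0$ such that the left side of (15) is at least one for all $s\ge s_0$ and all large $H$.

For $s<s_0$, let $S'$ be $S$ with the term of largest $|w_i|$ removed. That term is at most $B\sqrt{s_0}$ in absolute value. For large $H$, the event $\varphi(S)>H$ implies $\varphi(S)\le S^4$, $S^2\ge\sqrt H$ and $|S|\le2|S'|$. Since $S'$ is a sum of independent, bounded, centered terms,
$$\mathbb E(\varphi(S)-H)_+\le64H^{-1/2}\,\mathbb ES'^6\le CH^{-1/2}t^3\le CH^{-1/2}s_0\,st.$$
This is at most $g(w)/2$ for large $H$, which proves (15).

Testing $Q_n-P$ against $\varphi_H(x^k)$ now gives $\mathbb E\min(1,\Delta(A_k)^2)\lesssim R_n$ for each row $A_k$.

*Step 2: the rows select the same record, with positive sign.* Let $\sigma_k\mathbf e_{I_k}$ be a signed basis vector nearest to $A_k$, and let $X^\circ$ have coordinates $\sigma_kX^k_{I_k}$. By Step 1,
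$$\mathbb E\min(1,|\tilde X-X^\circ|)\le\sum_k\mathbb E\min(1,\Delta(A_k))\lesssim\sqrt{R_n}.$$
Thus $|\mathbb Ef(X^\circ)-\mathbb Ef(X)|\lesssim\sqrt{R_n}$ for each fixed bounded Lipschitz $f$. Both vectors lie in $[-B,B]^d$, so this also holds for polynomials.

The polynomial $(x^k)^3$ and nonzero skewness give $\Pr\{\sigma_k=-1\}\lesssim\sqrt{R_n}$. The polynomial $x^1x^k$ and nonzero correlation give $\Pr\{I_k\ne I_1\}\lesssim\sqrt{R_n}$. Put $I=I_1$, and let $\Delta$ be the Frobenius norm of $A-\mathbf 1\mathbf e_I^\top$. We conclude that
$$\mathbb E\min(1,\Delta)\lesssim\sqrt{R_n}. \tag{16}$$

*Step 3: a data-dependent test function.* Let $\ell=n^{-1/(d+2)}$. In the cube where the density is constant, place $\asymp\ell^{-d}$ disjoint cubes $K$ of side $\ell$. Fix a nonzero, smooth, odd function $\psi$ with $|\psi|\le1$, supported inside the centered unit cube. Let $\psi_K(x)=\psi((x-c_K)/\ell)$, where $c_K$ is the center of $K$. Define
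$$f(x)=\ell\sum_K\sin\Big(\ell\sum_{j=1}^n\psi_K(X_j)\Big)\psi_K(x).$$
This function is $C$-Lipschitz, with $|f|\le\ell$ and $\int f\,dP=0$. Hence $\mathbb Ef(\tilde X)\le CR_n$.

Condition on $A$, and suppose that $\Delta\le1/2$. Put $S_K=\sum_{j\ne I}\psi_K(X_j)$. The addition formula gives $\mathbb E[f(\tilde X)\mid A]=\ell(T_1+T_2)$, where
$$T_1=\sum_K\mathbb E\big[\sin(\ell\psi_K(X_I))\cos(\ell S_K)\,\psi_K(\tilde X)\big],$$
$$T_2=\sum_K\mathbb E\big[\cos(\ell\psi_K(X_I))\sin(\ell S_K)\,\psi_K(\tilde X)\big].$$

In $T_1$, only a cube containing $X_I$ contributes. Replacing $\psi_K(\tilde X)$ by $\psi_K(X_I)$ therefore changes $T_1$ by at most $C\,\mathbb E|\tilde X-X_I|\le C\Delta$. After this replacement, each expectation factorizes. Since $\psi_K(X)$ is symmetric and $\ell^{d+2}=1/n$,
$$\mathbb E\cos(\ell S_K)=\big(\mathbb E\cos(\ell\psi_K(X))\big)^{n-1}\ge(1-C/n)^{n-1}\ge c.$$
Also $\mathbb E[\psi_K(X)\sin(\ell\psi_K(X))]\ge c\ell^{d+1}$. Summing over $K$ gives $T_1\ge c\ell-C\Delta$.

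For the $K$-th term of $T_2$, reflect through $c_K$ every $X_j\in K$ with $j\ne I$. This preserves the law of the data and changes the sign of $S_K$. It moves $\tilde X$ by the vector $h$ with coordinates
$$h^k=-2\sum_{j\ne I}A_{kj}(X_j^k-c_K^k)\,\mathbf I\{X_j\in K\}.$$
The summands are independent and centered, so $\mathbb E|h|\le C\ell\Delta$. Given $(X_j)_{j\ne I}$, the vector $h$ is fixed, and $\tilde X$ has density at most $C$ because $A_{kI}\ge1/2$. The absolute value of the $K$-th term is thus at most
$$\tfrac12\,\mathbb E|\psi_K(\tilde X)-\psi_K(\tilde X+h)|\le C\,\mathbb E|h|\int|\nabla\psi_K|\le C\ell^d\Delta.$$
Hence $|T_2|\le C\Delta$.

For $\Delta>1/2$, use $|f|\le\ell$. In both cases,
$$\mathbb E[f(\tilde X)\mid A]\ge c\ell^2-C\ell\min(1,\Delta).$$
Taking expectations and using (16) gives $\ell^2\lesssim R_n+\ell\sqrt{R_n}$. Therefore $R_n\gtrsim\ell^2$. ∎

**Proof of Theorem 6.** (1) The measure $Q_n$ is supported on at most $n^2$ lines. The points within distance $t$ of these lines have $P$-mass at most $Cn^2t^{d-1}$. This is at most $1/2$ for $t=cn^{-2/(d-1)}$. Testing against the distance to the lines gives $\|Q_n-P\|\ge t/2$.

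(2) For $W\in[0,1]$,
$$W|X_I|^2+(1-W)|X_J|^2-|\tilde X|^2=|\tilde X-X_I|\,|\tilde X-X_J|.$$
By balance, the expectation of the left side is $\mathbb E|X|^2-\mathbb E|\tilde X|^2$. This is at most $2R_n$, because $|x|^2$ is 2-Lipschitz on $B_1$.

Let $\Gamma$ be the set of points $z$ lying on some segment $[X_i,X_j]$ with $|z-X_i|\,|z-X_j|\le8R_n$. Markov's inequality gives $\mathbb EQ_n(\Gamma)\ge3/4$. Let $\Gamma^t$ be the $t$-neighborhood of $\Gamma$, where $t=4R_n$. Testing against $(t-\operatorname{dist}(\cdot,\Gamma))_+$ gives
$$\mathbb EP(\Gamma^t)\ge\mathbb EQ_n(\Gamma)-R_n/t\ge1/2. \tag{17}$$

Choose $s=c\rho$ so that any $n$ balls of radius $2s$ have total $P$-mass at most $1/4$. We may assume $t\le s$, since otherwise the claim holds. The points of $\Gamma$ within distance $s$ of a record then account for at most $1/4$ in (17).

Any other point of $\Gamma$ lies on a segment, of length $h$ say, at a distance between $s$ and $16R_n/h$ from the nearer endpoint. In particular, $h\le16R_n/s$. Since $t\le s\le16R_n/h$, the $t$-neighborhood of such points on one segment has volume at most $Ct^{d-1}R_n/h$.

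The bound on the density gives $\mathbb E\big[|X-X'|^{-1}\mathbf I\{|X-X'|\le y\}\big]\lesssim y^{d-1}$ for all $y>0$. Summing over pairs in (17), we obtain
$$\tfrac14\le Cn^2R_n^d\,(R_n/\rho)^{d-1}.$$
Since $n=\rho^{-d}$, this says that $R_n\gtrsim\rho^{(3d-1)/(2d-1)}$. ∎
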